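# Variational sets of analytic mappings: characterization and realization by polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets are first-order variational sets, in the sense of Khanh and Tuan, of real analytic mappings from $\mathbb R^n$ to $\mathbb R^p$. A nonzero cone $K$ occurs if and only if it is closed, semialgebraic, of dimension at most $n$, and any two points of its projectivization are joined there by a chain of rational arcs of uniformly bounded length and degree. A polynomial mapping in exactly $\dim K$ variables then realizes $K$. For example, for odd $e$ and $p\ge3$, the cone $y_1^e+\dots+y_p^e=0$ occurs for some $n$ exactly when $e<p$. The obstruction disappears at higher orders. If the first direction $v_1$ is nonzero and $n$ is unrestricted, the nonempty variational sets of type 1 and order $m\ge2$ are precisely the nonempty closed semialgebraic sets invariant under translations along $v_1$.

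**Keywords:** Variational sets, analytic mappings, semialgebraic cones, rational chain connectedness, chain rules.

**Mathematics Subject Classifications** 49J53, 14P10, 14M22.

## 1. Introduction

Most generalized derivatives tie the step taken in the argument of a mapping to the step observed in its values. The variational sets of Khanh and Tuan [1, 2] drop this tie and let the argument approach the reference point at any rate. The resulting sets are large, so separating them from an ordering cone gives strong necessary optimality conditions. Anh, Khanh and Tung [3] supplied calculus rules, many of which are only inclusions. A question not raised in these papers is what a variational set can look like. For $C^\infty$ mappings the first-order set can be any closed cone (Example 2.1). For analytic data the answer turns out to depend on rational curves.

Several neighboring results are known. Ferrarotti, Fortuna and Wilson [4] showed that every closed semialgebraic cone of positive codimension is the tangent cone of a real algebraic set. Dinh, Guo, Nguyen and Pham [5, 6] described the limit values of one real rational function in terms of intervals, which corresponds to $p=2$ here; see also [7]. Fernando and Ueno [8] proved that a polynomial image of $\mathbb R^n$ has a connected set of points at infinity. In complex geometry, the fibres of a proper birational morphism onto a smooth variety are rationally chain connected; see [9] for a far more general theorem. Our necessary condition is a uniform real counterpart of this fact. Its proof uses two-variable sections and point blow-ups as in [8], and arcs of bounded order in the spirit of [10]. We know of no earlier characterization in arbitrary dimensions.

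Our purpose is to give one. Theorem 3.1 describes the first-order variational sets of analytic mappings for every pair of finite dimensions $(n,p)$. The main work is the converse statement, in the least possible number of variables. It implies that every analytic mapping into $\mathbb R^p$ has the same first-order variational set as a polynomial mapping in at most $p$ variables. Theorem 3.2 treats all higher orders, assuming $v_1\neq0$ and, for type 2 and order at least three, that $v_1,v_2$ are linearly independent.

Section 2 contains definitions and basic properties, and Section 3 contains the two characterizations. In Section 4 we make the first one explicit for solid cones and for cones over smooth varieties. We also show that a variational set can by itself force a chain rule of [3] to be strict.

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb S$ is the unit sphere of $\mathbb R^p$. Cones contain $0$ and need not be convex. For $y\ne0$, $[y]\in\mathbb{RP}^{p-1}$ is the line through $y$, and for a cone $K$ we put
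$$\dot K=K\setminus\{0\},\qquad \mathbb PK=\{[y]\mid y\in\dot K\}.$$
We use standard semialgebraic geometry [11, 12]: the Tarski–Seidenberg theorem, semialgebraic choice, cell decomposition, triangulation, uniform finiteness in families, and the polynomial growth of continuous semialgebraic functions on closed sets. We also need two classical theorems.

**(R)** (See [13, 14].) If $G\not\equiv0$ is a real analytic function near a point of $\mathbb R^n$, there are a neighborhood $U$ of the point, an $n$-dimensional analytic manifold $\tilde U$ and a proper analytic surjection $\pi:\tilde U\to U$ with the following property. Each point of $\tilde U$ is the center of a chart in which $G\circ\pi$ is a monomial $z^\alpha$ times a nowhere vanishing analytic function.

**(H)** (See [15].) If a real polynomial $g$ has a real zero, there are $c_0,\kappa,\kappa'>0$ such that, for all $x$,
$$|g(x)|\ge c_0\,\mathrm{dist}(x,g^{-1}(0))^{\kappa}(1+|x|^2)^{-\kappa'}.$$

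## 2. Variational sets

Let $n\geq1$, and let $f$ map a neighborhood of $0\in\mathbb R^n$ continuously into $\mathbb R^p$, with $f(0)=0$. All variational sets are taken at $(0,0)$, which we omit from the notation. Given $v_1,\dots,v_{m-1}\in\mathbb R^p$, put
$$c(t)=tv_1+\dots+t^{m-1}v_{m-1},\qquad b(t)=c(t)/t .$$

**Definition 2.1** (See [1, 3]). The variational set of type 1, $V^m(f,v_1,\dots,v_{m-1})$, consists of all $y$ for which there are $x_\nu\to0$, $t_\nu\to0^+$ and $y_\nu\to y$ with
$$f(x_\nu)=c(t_\nu)+t_\nu^my_\nu. \tag{1}$$
The variational set of type 2, $W^m(f,v_1,\dots,v_{m-1})$, is obtained by requiring instead that, for some $\lambda_\nu>0$,
$$\lambda_\nu f(x_\nu)=b(t_\nu)+t_\nu^{m-1}y_\nu. \tag{2}$$

Both sets are closed. Let $\Sigma(f)$ be the set of limits of $f(x_\nu)/|f(x_\nu)|$, where $x_\nu\to0$ and $f(x_\nu)\ne0$. By continuity, the $x_\nu$ may be restricted to any dense set.

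**Proposition 2.1** (Limit Directions). *One has $V^1(f)=W^1(f)=\{0\}\cup\{\lambda u\mid\lambda>0,\ u\in\Sigma(f)\}$.*

**Proof.** Each set is clearly contained in the next. Conversely, $x_\nu=0$ gives $0\in V^1(f)$, and $t_\nu=|f(x_\nu)|/\lambda$ gives $\lambda u\in V^1(f)$. □

**Example 2.1** (Smooth Mappings Give All Closed Cones). Let $K\neq\{0\}$ be a closed cone, and let $(u_\nu)$ be a sequence in $K\cap\mathbb S$ whose cluster set is $K\cap\mathbb S$. Take nonzero bump functions $\chi_\nu\ge0$ supported in disjoint intervals shrinking to $0$. If $\varepsilon_\nu>0$ decreases fast enough, then $f=\sum\varepsilon_\nu\chi_\nu u_\nu$ is $C^\infty$ and $V^1(f)=K$.

**Proposition 2.2** (Arcs of Bounded Order). *Let $f\not\equiv0$ be analytic.*

(i) *There is an integer $\mu$ such that every $u\in\Sigma(f)$ admits an analytic arc $\xi$ with $\xi(0)=0$ and $f(\xi(t))=\lambda t^ju+O(t^{j+1})$, where $\lambda>0$ and $j\le\mu$.*

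(ii) *$V^1(f)$ is semialgebraic, of dimension at most $n$.*

**Proof.** (i) Apply (R) to $|f|^2$. In each chart $\alpha=2\beta$. The components of $f\circ\pi$ are $O(|z^\beta|)$, hence divisible by $z^\beta$. So $f\circ\pi=z^\beta\varphi$ with $\varphi$ analytic and nowhere zero. Cover $\pi^{-1}(0)$ by finitely many such charts, and let $\mu$ be the largest $|\beta|$.

Lift a sequence defining $u$. A subsequence converges, in one chart, to some $\zeta\in\pi^{-1}(0)$ and stays in a closed orthant $\{\eta_iz_i\ge0\}$, where $\eta\in\{\pm1\}^n$. Then
$$u=\eta^\beta\varphi(\zeta)/|\varphi(\zeta)|,\qquad \zeta^\beta=0. \tag{3}$$
Since $(\zeta+t\eta)^\beta=\eta^\beta\prod(|\zeta_i|+t)^{\beta_i}$, the arc $\xi(t)=\pi(\zeta+t\eta)$ has the required property.

(ii) The coefficients of $t,\dots,t^\mu$ in $f(\xi(t))$ are polynomials in the coefficients of $t,\dots,t^\mu$ in $\xi$. The first nonzero one, if any, lies in $V^1(f)$. By (i), every nonzero element of $V^1(f)$ is a positive multiple of such a coefficient. Hence $V^1(f)$ is semialgebraic. By (3), $\Sigma(f)$ is covered by finitely many smooth images of open subsets of hyperplanes, so $\dim\Sigma(f)\le n-1$. □

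**Proposition 2.3** (Higher Orders as Slices). *If $f$ is analytic and $m\ge2$, then $V^m(f,v_1,\dots,v_{m-1})$ is semialgebraic. So is $W^m(f,v_1,\dots,v_{m-1})$ if $v_1\ne0$.*

**Proof.** These sets equal $\{y\mid(y,1)\in W^1(\tilde f)\}$ for, respectively,
$$\tilde f(x,s)=(f(x)-c(s^2),\,s^{2m}),\qquad \tilde f(x,r,s)=(f(x)-r^2b(s^2),\,r^2s^{2m-2}).$$
In the second case we use that (2) and $v_1\ne0$ force $\lambda_\nu\to\infty$, so that $r_\nu^2=1/\lambda_\nu\to0$. Propositions 2.1 and 2.2 now apply. □

**Definition 2.2.** A *rational arc* of degree at most $d$ is a path $s\mapsto[P(s)]$, where $P:[0,1]\to\mathbb R^p\setminus\{0\}$ is polynomial of degree at most $d$. A *chain* is a finite sequence of such arcs, each starting where the preceding one ends. A set $S\subseteq\mathbb{RP}^{p-1}$ is *uniformly rationally chain connected* (URCC) if, for some $d$, any two points of $S$ are joined in $S$ by a chain of at most $d$ arcs of degree at most $d$.

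A *real rational curve* of degree $d\ge0$ is the image of $\mathbb{RP}^1$ under $[R]$, where $R$ is a $p$-tuple of coprime real binary forms of degree $d$. Any two of its points are joined in it by a rational arc of degree at most $d$.

**Remark 2.1.** Let $S$ be compact and connected. Suppose each point of $S$ has a relative neighborhood whose points are joined to it, in $S$, by chains of bounded length and degree. Then $S$ is URCC, as a finite subcover shows.

## 3. Characterization of variational sets

**Theorem 3.1** (First Order). *For $n\ge1$ and a cone $K\neq\{0\}$ in $\mathbb R^p$, the following are equivalent:*

(i) *$K=V^1(f)$ for a polynomial mapping $f$ in $n$ variables;*

(ii) *$K=V^1(f)$ for an analytic mapping $f$ in $n$ variables;*

(iii) *$K$ is closed and semialgebraic, $\dim K\le n$, and $\mathbb PK$ is URCC.*

The same holds for $W^1$, by Proposition 2.1. The implication (i)⇒(ii) is trivial.

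### 3.1 Necessary conditions

For a nonzero analytic germ $G:(\mathbb R^2,0)\to\mathbb R^p$, which need not vanish at $0$, let $L(G)$ be the set of limit values of $[G(x)]$ as $x\to0$ with $G(x)\neq0$.

**Lemma 3.1** (Two Variables). *If $G$ has order $\mu$ at $0$, then $L(G)$ is a connected finite union of real rational curves whose degrees have sum at most $\mu$.*

**Proof.** Dividing out the greatest common divisor of the components neither changes $L(G)$ nor raises the order. The linear system spanned by the components then has finitely many base points, infinitely near ones included [16, Section 7.2]. We use induction on their number. If there are none, then $G(0)\ne0$ and $L(G)$ is a point.

Otherwise, write the initial form of $G$ as $qR$, where $q$ is a scalar binary form and $R$ has coprime components of degree $\mu-\deg q$. Blow up the origin. In the chart $x=(s,st)$ we have
$$G=s^\mu\tilde G(s,t),\qquad\tilde G(0,t)=q(1,t)R(1,t),$$
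and similarly in the other chart. Let $\tilde G_\tau$ be the germ of $\tilde G$ at the point $\tau\in\mathbb{RP}^1$ of the exceptional line. By compactness, $L(G)=\bigcup_\tau L(\tilde G_\tau)$.

Approaching $\tau$ along the exceptional line shows that $[R(\tau)]\in L(\tilde G_\tau)$. This is the only point of $L(\tilde G_\tau)$ if $q(\tau)\ne0$. If $\tau$ is a real root of $q$ of multiplicity $\mu_\tau$, then $\tilde G_\tau$ has order at most $\mu_\tau$, coprime components and fewer base points. Thus $L(G)$ is the union of $[R](\mathbb{RP}^1)$ and finitely many connected sets meeting it. By induction, the total degree is at most $\mu-\deg q+\sum\mu_\tau\le\mu$. □

**Proof of Theorem 3.1, (ii)⇒(iii).** By Proposition 2.2, only the last condition remains. Let $u,u'\in\Sigma(f)$, with arcs $\xi,\xi'$ as in that proposition. The germ $G(s,t)=f(\xi(s)+\xi'(t))$ has order at most $\mu$, and
$$[u],[u']\in L(G)\subseteq\mathbb PK .$$
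By Lemma 3.1, these points are joined in $\mathbb PK$ by at most $\mu$ arcs of degree at most $\mu$. □

### 3.2 Sufficient conditions

Assume (iii), and put $S=\mathbb PK$ and $k=\dim S=\dim K-1$. Since unused variables can be added, it suffices to find $f$ in $k+1$ variables. Fix $a\in K\cap\mathbb S$. If $k=0$, then $S$ is a point, and $f(x)=x^2a$ or $f(x)=xa$ works. So let $k\ge1$.

We shall construct a rational mapping that runs through a family of chains in a thin neighborhood of a hypersurface. To recover $K$, and not only $K\cup(-K)$, the chains must carry signs. Put
$$E=(\dot K\times\{1\})\cup((-\dot K)\times\{-1\})\cup\big((\dot K\cap(-\dot K))\times[-1,1]\big).$$
A *walk* of size $l$ is a sequence $\gamma$ of $l$ polynomial maps $\gamma_j=(P_j,\sigma_j):[0,1]\to E$, of degree at most $l$, with $\gamma_1(0)=(a,1)$ and $\gamma_j(1)=\gamma_{j+1}(0)$. Through their coefficients, the walks of size $l$ form a semialgebraic set $\Gamma\subseteq\mathbb R^M$. Define the shadow and the trace of a walk by
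$$\mathrm{sh}\,\gamma=\{[P_j(s)]\mid j\le l,\ s\in[0,1]\},\qquad 
\mathrm{tr}\,\gamma=\Big\{\sigma_j(s)\frac{P_j(s)}{|P_j(s)|}\ \Big|\ \sigma_j(s)=\pm1\Big\}.$$
A walk is *saturated* if its trace contains every $u\in K\cap\mathbb S$ with $[u]\in\mathrm{sh}\,\gamma$.

**Lemma 3.2** (Saturated Walks). *There is $l$ such that every $y\in S$ equals $[P_l(1)]$ for some saturated walk of size $l$.*

**Proof.** Take a chain of bounded length and degree from $[a]$ to $y$. Rescale its polynomials so that they form a continuous path in $\dot K\cup(-\dot K)$ starting at $a$.

For each of these polynomials $P$, cut $[0,1]$ at the boundary points of the two closed sets $\{s\mid\pm P(s)\in K\}$, and reparametrize the pieces affinely. By uniform finiteness, the number of pieces is bounded independently of $y$. On a piece, each sign $\epsilon$ either satisfies $\epsilon P([0,1])\subseteq K$, in which case we call it admissible, or satisfies $\epsilon P((0,1))\cap K=\emptyset$. At least one sign is admissible.

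Traverse the pieces in order, each with a constant admissible sign. At an end point $y'$ of a piece with $\pm y'\in K$, the sign can be changed by inserting $s\mapsto(y',\epsilon(1-2s))$. At any other end point no change is needed. This gives a walk.

To saturate it, change the sign twice more at each end point where this is possible. Also traverse each piece with two admissible signs forwards, backwards with the other sign, and forwards again. Finally, add constant maps to reach a common size. □

The next lemma is what gives the optimal number of variables. It provides a $k$-parameter family of walks that still covers $K\cap\mathbb S$ after any bounded set of parameters is discarded.

**Lemma 3.3** (Covering from Infinity). *There are finitely many continuous semialgebraic maps $\psi_i:\mathbb R^k\to\Gamma$ such that every $u\in K\cap\mathbb S$ belongs to $\mathrm{tr}\,\psi_i(z)$ for some $i$ and an unbounded set of $z$.*

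**Proof.** Choose the walk $\gamma^y$ of Lemma 3.2 semialgebraically in $y$. Triangulate $S$ so that $[a]$ is a vertex and $y\mapsto\gamma^y$ is continuous on every open simplex $C$. Identify $C$ semialgebraically with $\mathbb R^{\dim C}$. Let $\psi_C$ be the composition of a linear surjection $\mathbb R^k\to C$ with $y\mapsto\gamma^y$.

Let $u\in K\cap\mathbb S$ and $y=[u]\in C$. If $\dim C<k$, then $u\in\mathrm{tr}\,\gamma^y$, and the fibre of $\mathbb R^k\to C$ over $y$ is unbounded.

If $\dim C=k$, then $C$ is open in $S$ and $y\ne[a]$. Let $\Delta\subset C$ be any closed ball with $y$ in its interior. We claim that $y\in\mathrm{sh}\,\gamma^z$ for some $z\in\partial\Delta$. Otherwise, running through the arcs $[P_1],\dots,[P_l]$ of $\gamma^z$, for $z\in\Delta$, gives a homotopy of maps of pairs
$$(\Delta,\partial\Delta)\to(S,S\setminus\{y\})$$
from the constant $[a]$ to the inclusion. The constant map induces zero on $H_k$. By excision, the inclusion induces an isomorphism of $H_k(\Delta,\partial\Delta)\cong\mathbb Z$ onto $H_k(S,S\setminus\{y\})$. This contradiction proves the claim.

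By saturation, $u\in\mathrm{tr}\,\gamma^z$. As $\Delta$ can be arbitrarily large, the lemma follows. □

The next two lemmas do not involve $K$.

**Lemma 3.4** (Passing to a Hypersurface). *Let $q\ge1$, and let $\psi_i:\mathbb R^q\to\mathbb R^M$ be finitely many continuous semialgebraic maps. There are nonzero polynomials $g,h$ on $\mathbb R^{q+1}$ and a map $\rho:\Omega=\{h\ne0\}\to\mathbb R^M$, polynomial in $x$ and $1/h(x)$, such that $H=\{x\in\Omega\mid g(x)=0\}$ satisfies:*

(i) *$\rho(H)\subseteq\bigcup_i\psi_i(\mathbb R^q)$;*

(ii) *for every $R>0$, one has $\psi_i(z)\in\mathrm{cl}\,\rho(\{x\in H\mid|x|>R\})$ for all $i$ and all sufficiently large $|z|$.*

**Proof.** Let $Y$ be the union of the graphs of the $\psi_i$. Every nonempty relatively open subset of $Y$ has dimension $q$. Write $Y$ as a finite union of sets $\{p_0=0,\ p_1>0,\dots,p_r>0\}$, and replace each inequality by an equation $\omega_j^2p_j=1$ in a new variable $\omega_j$. We obtain a real algebraic set $Z\subseteq\mathbb R^{M'}$ that projects onto $Y$ with finite fibres. Hence $\dim Z=q$.

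Let $X$ be the union of the $q$-dimensional components of the complex Zariski closure of $Z$. It is defined over $\mathbb R$, and its real points lie in $Z$. By Noether normalization and the primitive element theorem, a general real linear map $\Lambda:\mathbb C^{M'}\to\mathbb C^{q+1}$ is finite on $X$ and birational onto a hypersurface $\{g=0\}$, with $g$ real. So there is a real polynomial $h$, vanishing identically on no component of this hypersurface, such that
$$\Lambda:X\cap\{h\circ\Lambda\ne0\}\to\{g=0,\ h\ne0\}$$
has an inverse $\tilde\rho$ with components in $\mathbb R[x][1/h]$. Let $\rho$ consist of those components of $\tilde\rho$ that correspond to $\mathbb R^M$. Then (i) holds.

The set $Z\setminus\tilde\rho(H)$ has dimension less than $q$, so the projection of $\tilde\rho(H)$ is dense in $Y$. Since finite maps are proper, $\tilde\rho$ is bounded on $\{x\in H\mid|x|\le R\}$. These two facts give (ii). □

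In the setting of Lemma 3.4, define on $\Omega$ the rational function
$$w(x)=\big(1+|x|^2+h(x)^{-2}\big)^{-1}\in(0,1).$$
It tends to $0$ as $|x|\to\infty$. Given $B>0$, say that $x$ is *close* to $x'$ if
$$|x-x'|\le1,\qquad \tfrac12\le w(x)/w(x')\le2,\qquad|\rho(x)-\rho(x')|\le w(x)^B .$$

**Lemma 3.5** (Thin Neighborhoods). *For every $B>0$ there is a positive integer $N$ such that, outside some bounded set:*

(i) *every $x\in\Omega$ with $g(x)^2\le w(x)^N$ is close to a point of $H$;*

(ii) *every $x'\in H$ is an end point of a segment $[x',x'']\subset\Omega$ whose points are all close to $x'$, and for which $g(x'')^2\ge w(x'')^N$.*

**Proof.** Let $x_0\in\Omega$ have large norm, and put $w_0=w(x_0)$. Then $|x_0|\le w_0^{-1/2}$ and $|h(x_0)|\ge w_0^{1/2}$. The gradient of $h$ on the unit ball about $x_0$ is bounded by a fixed power of $1/w_0$, and $D\rho$ is polynomial in $x$ and $1/h$. Hence, for a suitable constant $\beta>0$, the ball of radius $w_0^\beta$ about $x_0$ lies in $\Omega$, and on this ball $\frac12\le w/w_0\le2$ and $\|D\rho\|\le w_0^{-\beta}$. Put $\delta=w_0^{\beta+B+1}$. If $|x-x_0|\le\delta$, then $x$ and $x_0$ are close to each other.

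(i) If $N$ is large and $g(x_0)^2\le w_0^N$, then (H) gives a zero of $g$ within distance $\delta$ of $x_0$.

(ii) Take $x_0=x'$. The leading form of $z\mapsto g(x'+\delta z)$ is $\delta^{\deg g}$ times that of $g$. Norms on the space of polynomials of degree at most $\deg g$ are equivalent. So some $x''$ with $|x''-x'|\le\delta$ satisfies $|g(x'')|\ge c_1\delta^{\deg g}$, where $c_1>0$ does not depend on $x'$. Any $N>2(\beta+B+1)\deg g$ then works. □

**Proof of Theorem 3.1, (iii)⇒(i).** Apply Lemma 3.4, with $q=k$, to the maps of Lemma 3.3. For $x\in\Omega$, let $\gamma_j(x,s)=(P_j(x,s),\sigma_j(x,s))$, $j\le l$, be the polynomials in $s$ with coefficient vector $\rho(x)$. They form a walk when $x\in H$.

The map $x\mapsto(x,1/h(x))$ embeds $H$ as a closed set, and $1/\min_{j,s}|P_j(x,s)|$ is continuous and semialgebraic on $H$. So there is a positive integer $A$ such that, for large $|x|$,
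$$|\rho(x)|\le w(x)^{-A}\ \ (x\in\Omega),\qquad |P_j(x,s)|\ge w(x)^A\ \ (x\in H,\ s\in[0,1]). \tag{4}$$
Put $B=2A+1$, and take $N$ from Lemma 3.5. Define
$$\theta_j=\frac{g^2}{w^{N+(2j-1)B}},\qquad s_j=\frac1{1+\theta_j},$$
$$(\Phi(x),\sigma(x))=(a,1)+\sum_{j=1}^l\big(\gamma_j(x,s_j(x))-\gamma_j(x,0)\big).$$
Then $F=\sigma\Phi$ is a rational mapping without poles on $\Omega$. We show that the limit values of $F/|F|$ as $|x|\to\infty$ form exactly $K\cap\mathbb S$. Below, $|x|$ is large, $w=w(x)$, and all implied constants are independent of $x$.

*Step 1: estimates.* If $g^2>w^N$, then $s_i\le w^B$ for all $i$. By (4),
$$(\Phi,\sigma)(x)=(a,1)+O(w). \tag{5}$$

Say that $x$ is in *zone $j$* if $\theta_j\le w^{-B}$ and, unless $j=l$, also $\theta_j\ge w^B$. Since $\theta_{j+1}=w^{-2B}\theta_j$, every $x$ with $g^2\le w^N$ lies in some zone. In zone $j$ we have $1-s_i\le w^B$ for $i<j$, and $s_i\le w^B$ for $i>j$.

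Let $x$ be in zone $j$ and close to $x'\in H$. Let $s\in[0,1]$ satisfy $|s-s_j(x)|\le w^B$. In the sum defining $(\Phi,\sigma)(x)$, replace $\rho(x)$ by $\rho(x')$. Then replace $s_i$ by $1$, $s$ or $0$ according as $i<j$, $i=j$ or $i>j$. By (4), the total error is $O(w^{B-A})$. The new sum telescopes, because $\rho(x')$ is a walk. Hence
$$(\Phi,\sigma)(x)=\gamma_j(x',s)+O(w^{A+1}).$$
Since $|P_j(x',s)|\ge(w/2)^A$, we get $\Phi(x)\ne0$ and
$$\Big(\frac{\Phi}{|\Phi|},\sigma\Big)(x)=\Big(\frac{P_j}{|P_j|},\sigma_j\Big)(x',s)+O(w). \tag{6}$$

*Step 2: all limit directions lie in $K$.* By (5), (6) and Lemma 3.5 (i), the distance from $(\Phi/|\Phi|,\sigma)(x)$ to the compact set $E\cap(\mathbb S\times\mathbb R)$ tends to $0$. Consider a sequence along which this pair converges to $(u,\sigma_*)\in E$ and $F/|F|$ converges. If $\sigma_*=\pm1$, the latter limit is $\sigma_*u\in K$. If $|\sigma_*|<1$, it is $u$ or $-u$, and both lie in $K$.

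*Step 3: every $u\in K\cap\mathbb S$ is a limit direction.* Let $R$ be large. By Lemmas 3.3 and 3.4 (ii), there are $x'\in H$ with $|x'|>R$, an index $j$, a number $s\in[0,1]$ and a sign $\epsilon$ such that $(P_j/|P_j|,\sigma_j)(x',s)$ is within $1/R$ of $(\epsilon u,\epsilon)$.

On the segment of Lemma 3.5 (ii), let $\theta^*(x)$ be the number $1/s-1\in[0,\infty]$ truncated to the interval $[w(x)^B,w(x)^{-B}]$. This is a continuous function of $x$. We have
$$\theta_j(x')=0<\theta^*(x'),\qquad\theta_j(x'')\ge w(x'')^{-B}\ge\theta^*(x'').$$
So $\theta_j(x)=\theta^*(x)$ at some point $x$ of the segment. This point is in zone $j$, is close to $x'$, and satisfies $|s-s_j(x)|\le w^B$. By (6), $F(x)/|F(x)|\to u$ as $R\to\infty$.

*Step 4: a polynomial mapping.* Let $\iota(x)=x/|x|^2$. Write $F\circ\iota=f_0/D$, where $f_0$ is a polynomial mapping and $D$ is a nonzero polynomial. Put $f=|x|^2Df_0$. Then $f(0)=0$, and on a dense open set $f=|x|^2D^2\,(F\circ\iota)$ is a positive multiple of $F\circ\iota$. Hence $\Sigma(f)=K\cap\mathbb S$, and $V^1(f)=K$ by Proposition 2.1. □

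The uniform bound in Definition 2.2 is a real restriction, even for semialgebraic sets.

**Example 3.1** (Uniformity Cannot Be Dropped). For $s,t\in[0,1]$, put $\chi(t)=(t,\sqrt{1+t^4})$ and
$$\beta_t(s)=\big((1-s)\chi(t)+s\chi(t/2),\ s(1-s),\ s^2(1-s),\ 0\big)\in\mathbb R^5\subset\mathbb{RP}^5 .$$
Let $S_1$ be the set of these points. Let $S_2$ be the union of the segments from $o=(0,0,0,0,1)$ to $\beta_t(0)$, for $t\in\{0\}\cup[\frac12,1]$. The set $S=S_1\cup S_2$ is compact and semialgebraic. Since $\beta_t(1)=\beta_{t/2}(0)$, each of its points is joined to $o$ by a finite chain of arcs of degree at most three.

The last coordinate shows that a nonconstant rational arc in $S$ lies in $S_1$ or in $S_2$. Suppose it lies in $S_1$. The curve $y_2^2=1+y_1^4$ has genus one, so $y_3\not\equiv0$ along the arc. Then $s=y_4/y_3$ and $t=y_1/(1-s/2)$ are rational functions of the parameter. Squaring
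$$y_2-(1-s)\sqrt{1+t^4}=s\sqrt{1+t^4/16}$$
shows that $\sqrt{1+t^4}$ is rational too. So $t$ is constant, and the arc lies in a single $\beta_t([0,1])$.

These curves meet only at their end points. Therefore a chain from $\beta_{2^{-j}}(0)$ to $o$ needs at least $j-1$ arcs. By Theorem 3.1, no analytic mapping has $\mathbb PV^1(f)=S$.

### 3.3 Higher orders

At higher orders, a nonzero first direction lets us discard the region where some polynomial is negative. This removes the need for chains.

**Lemma 3.6** (Prescribed Limits on a Horn). *Let $T'$ be a nonempty closed semialgebraic set of dimension $k$ in a subspace $Y'\subseteq\mathbb R^p$. There are a polynomial $\tau$ on $\mathbb R^{k+2}$ with $\tau(0)=0$, and a rational mapping $\Psi$ into $Y'$, defined on $\{\tau\ne0\}$, such that $\tau\Psi$ is polynomial and, as $x\to0$ with $\tau(x)>0$:*

(i) *$\mathrm{dist}(\Psi(x),T')\to0$;*

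(ii) *every point of $T'$ is a limit value of $\Psi(x)$.*

**Proof.** A cell decomposition gives finitely many continuous semialgebraic maps $\psi_i:\mathbb R^{k+1}\to T'$ such that each point of $T'$ has an unbounded preimage under one of them. Apply Lemmas 3.4 and 3.5 with $B=1$. After a linear projection, we may assume that $\rho$ takes values in $Y'$.

Put $G=w^N-g^2$. The open set $\{G>0\}\subseteq\Omega$ contains $H$. As $|x|\to\infty$ in this set, $\mathrm{dist}(\rho(x),T')\to0$, and every point of $T'$ is a limit value of $\rho$.

Let $\Psi=\rho\circ\iota$. Let $D$ be a nonzero polynomial that clears the denominators of $\Psi$ and $G\circ\iota$ and vanishes outside $\iota(\Omega\setminus\{0\})$. Put $\tau=|x|^2D^2\,(G\circ\iota)$. Then $\tau$ and $\tau\Psi$ are polynomial, and $\{\tau>0\}$ is a dense open subset of $\iota(\{G>0\}\setminus\{0\})$. This gives (i) and (ii). □

**Theorem 3.2** (Higher Orders). *Let $m\ge2$, let $v_1,\dots,v_{m-1}\in\mathbb R^p$ with $v_1\ne0$, and let $T\subseteq\mathbb R^p$ be nonempty. Below, $f$ ranges over analytic mappings in any finite number of variables.*

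(i) *$T=V^m(f,v_1,\dots,v_{m-1})$ for some $f$ if and only if $T$ is closed and semialgebraic and $T+\mathbb Rv_1=T$.*

(ii) *$T=W^2(f,v_1)$ for some $f$ if and only if $T$ is a closed semialgebraic cone and $T+\mathbb Rv_1=T$.*

(iii) *Let $m\ge3$, and let $v_1,v_2$ be linearly independent. Then $T=W^m(f,v_1,\dots,v_{m-1})$ for some $f$ if and only if $T$ is closed and semialgebraic and $T+\mathbb Rv_1+\mathbb Rv_2=T$.*

*In each case $f$ can be taken polynomial, in at most $\dim T+1$ variables.*

**Proof.** *Necessity.* Semialgebraicity is Proposition 2.3. Let $\alpha\in\mathbb R$. Replacing $t_\nu$ by $t_\nu-\alpha t_\nu^m$ in (1), or $\lambda_\nu$ by $\lambda_\nu(1+\alpha t_\nu^{m-1})$ in (2), adds $\alpha v_1$ to $y$. For $m\ge3$, replacing $t_\nu$ by $t_\nu-\alpha t_\nu^{m-1}$ in (2) adds $\alpha v_2$. For $m=2$, rescaling $t_\nu$ shows that $W^2$ is a cone.

*Sufficiency.* In each case we choose $Y'$ and $T'$, take $\tau,\Psi$ from Lemma 3.6, and use the polynomial mapping
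$$f=c(\tau)+\tau^m\Psi .$$
Taking $t_\nu=\tau(x_\nu)>0$ and $\lambda_\nu=1/t_\nu$ shows that $T'$ lies in both variational sets. By the invariance just proved, the variational set in question contains $T$. It remains to prove the reverse inclusion. Write $\tau_\nu=\tau(x_\nu)$, and note that $\tau_\nu\to0$.

(i) Choose a linear functional $\ell$ with $\ell(v_1)=1$. Put $Y'=\ker\ell$ and $T'=T\cap Y'$. Applying $\ell$ to (1) gives
$$\ell c(\tau_\nu)=\ell c(t_\nu)+t_\nu^m\ell(y_\nu).$$
Since $(\ell c)'(0)=1$, we get $\tau_\nu=t_\nu+(\ell(y)+o(1))t_\nu^m>0$. Substituting in (1) gives $\Psi(x_\nu)\to y-\ell(y)v_1$. This limit lies in $T'$, so $y\in T$.

(ii) If $T=\mathbb Rv_1$, take $f(x)=xv_1$ instead. Otherwise take $Y'=\ker\ell$ and $T'=T\cap Y'\cap\mathbb S$. From (2) we obtain $\lambda_\nu\tau_\nu=1+t_\nu\ell(y_\nu)$, so $\tau_\nu>0$ eventually, and
$$y_\nu-\ell(y_\nu)v_1=(\lambda_\nu\tau_\nu^2/t_\nu)\,\Psi(x_\nu).$$
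Since $\Psi(x_\nu)$ approaches $T'\subseteq\mathbb S$, the vector $y-\ell(y)v_1$ lies in the cone generated by $T'$. Hence $y\in T$.

(iii) Choose linear functionals with $\ell_i(v_j)=\delta_{ij}$ for $i,j\le2$. Put $Y'=\ker\ell_1\cap\ker\ell_2$ and $T'=T\cap Y'$. With $\lambda_\nu'=\lambda_\nu\tau_\nu$, equation (2) reads
$$\lambda_\nu'\big(b(\tau_\nu)+\tau_\nu^{m-1}\Psi(x_\nu)\big)=b(t_\nu)+t_\nu^{m-1}y_\nu .$$
Applying $\ell_1$ gives $\lambda_\nu'\to1$, so $\tau_\nu>0$ eventually. Since $\ell_2b(t)/\ell_1b(t)=t+O(t^2)$, taking the ratio of $\ell_2$ and $\ell_1$ gives $\tau_\nu=t_\nu+O(t_\nu^{m-1})$. It follows that $\lambda_\nu'=1+O(t_\nu^{m-1})$. Along a subsequence, therefore, there are $\alpha_1,\alpha_2$ with
$$\lambda_\nu'b(\tau_\nu)-b(t_\nu)=t_\nu^{m-1}(\alpha_1v_1+\alpha_2v_2+o(1)).$$
Thus $\Psi(x_\nu)\to y-\alpha_1v_1-\alpha_2v_2\in T'$, and $y\in T$.

In all cases $\dim T'\le\dim T-1$, which gives the number of variables. □

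**Example 3.2** (The Extra Variable Is Needed). Let $v_1=(0,0,1)$ and $T=\{y\in\mathbb R^3\mid y_2^2=1+y_1^4\}$, so that $\dim T=2$. Suppose $T=V^2(f,v_1)$, with $f$ analytic in two variables. By (1), the set $L(f_1,f_2,f_3^2)$ contains $[y_1:y_2:1]$ for every $y\in T$. This contradicts Lemma 3.1, since a real rational curve meets a curve of genus one in finitely many points.

The restriction $v_1\ne0$ also matters, because $V^m(f,0,\dots,0)=V^1(f)$. We do not treat the other degenerate sequences of directions.

## 4. Applications: special cones, chain rules and limits of rational maps

### 4.1 Criteria for special cones

**Proposition 4.1** (Solid Cones). *Let $K\subseteq\mathbb R^p$ be a semialgebraic cone equal to the closure of its interior. Then $K=V^1(f)$ for an analytic $f$ if and only if $\mathbb PK$ is connected.*

**Proof.** Necessity follows from Theorem 3.1. For sufficiency we verify the local condition of Remark 2.1.

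Put $\hat K=K\cup(-K)$, and let $G$ be a nonzero polynomial vanishing at $0$ and on the boundary of $\hat K$. The set $O=\hat K\setminus G^{-1}(0)$ is dense in $\hat K$ and is a union of components of $\{G\ne0\}$. Fix $u\in\hat K\setminus\{0\}$ and apply (R) to $G$ at $u$, with $0\notin U$.

Consider a cubical chart centered at a point of $\pi^{-1}(u)$, and an open orthant $\{\eta_iz_i>0\}$ of this chart that $\pi$ maps into $O$. For $z$ near $0$ in the closed orthant and small $t>0$,
$$|G(\pi(z+t\eta))|\ge c_2t^{|\alpha|}$$
with a constant $c_2>0$. Let $Q_z(t)$ be the Taylor polynomial of degree $|\alpha|$ of $t\mapsto\pi(z+t\eta)$. The remainder is $O(t^{|\alpha|+1})$, uniformly in $z$. So for some $\delta>0$ and all $t\in(0,\delta]$, $G$ has no zero on the segment from $\pi(z+t\eta)$ to $Q_z(t)$. Hence $Q_z((0,\delta])\subseteq O$.

For $z$ close enough to $0$, the segment from $Q_z(\delta)$ to $Q_0(\delta)$ also lies in $O$. Thus $\pi(z)=Q_z(0)$ is joined to $u=Q_0(0)$ in $\hat K\setminus\{0\}$ by three polynomial paths of bounded degree.

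Finitely many of these chart neighborhoods cover $\pi^{-1}(u)$. Since $\pi$ is proper and surjective and $O$ is dense in $\hat K$, every point of $\hat K$ near $u$ is such a $\pi(z)$. □

**Proposition 4.2** (Cones over Smooth Varieties). *Let $X\subseteq\mathbb P^{p-1}$ be a smooth, geometrically irreducible real projective variety with $X(\mathbb R)\ne\emptyset$. The cone $\{0\}\cup\{y\ne0\mid[y]\in X(\mathbb R)\}$ equals $V^1(f)$ for an analytic $f$ if and only if $X(\mathbb R)$ is connected and $X_{\mathbb C}$ is rationally connected.*

**Proof.** Suppose that $X(\mathbb R)$ is URCC, with bound $d$. Then it is connected. The pairs of complex points joined by at most $d$ rational curves of degree at most $d$ form a constructible subset of $X\times X$. This subset contains the Zariski dense set $X(\mathbb R)^2$, hence a dense open set. So $X_{\mathbb C}$ is rationally chain connected. Being smooth and projective, it is rationally connected [17, IV.3.10].

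Conversely, suppose that $X_{\mathbb C}$ is rationally connected. By Kollár's theorem [18, Theorem 1.4], every $x\in X(\mathbb R)$ equals $\varphi(0:1)$ for a real morphism $\varphi:\mathbb P^1\to X$ with $\varphi^*T_X$ ample. As shown in [18, 4.2], the real deformations of $\varphi$ that fix $\varphi(1:0)$ sweep out a neighborhood of $x$ in $X(\mathbb R)$. They have the same degree as $\varphi$. If $X(\mathbb R)$ is connected, Remark 2.1 and Theorem 3.1 finish the proof. □

**Example 4.1** (Fermat Cones). Let $e$ be odd, $p\ge3$ and
$$K_{e,p}=\{y\in\mathbb R^p\mid y_1^e+\dots+y_p^e=0\}.$$
The substitution $y_i\mapsto y_i^e$ shows that $\mathbb PK_{e,p}$ is homeomorphic to $\mathbb{RP}^{p-2}$, so it is connected. If $e<p$, the complex hypersurface is Fano, hence rationally connected [17, V.2]. If $e\ge p$, it carries a nonzero holomorphic form of top degree and is not rationally connected.

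Thus $K_{e,p}$ is the first-order variational set of an analytic mapping exactly when $e<p$, although all these cones are homeomorphic to hyperplanes.

### 4.2 Chain rules and limits of rational maps

For a linear map $\Lambda$, [3, Proposition 3.11] gives
$$\mathrm{cl}\,\Lambda(V^1(f))\subseteq V^1(\Lambda\circ f).$$
Equality holds there if $f$ is pseudoconvex of type 1, which here means that $f$ takes its values in $V^1(f)$. The following result shows that the variational set alone can rule out equality.

**Proposition 4.3** (Forced Strictness). *Let $K=K_{3,3}\times\mathbb R_+\subseteq\mathbb R^4$, and let $\Lambda$ be the projection onto the first three coordinates. Then $K=V^1(f)$ for a polynomial mapping in three variables. For every analytic $f$ with $V^1(f)=K$, the above inclusion is strict. In particular, no such $f$ is pseudoconvex of type 1.*

**Proof.** Every point of $\dot K$ is joined to $(0,0,0,1)$ by a segment in $\dot K$, and $\dim K=3$. So Theorem 3.1 gives the first assertion. Equality in the chain rule would give $V^1(\Lambda\circ f)=K_{3,3}$, contrary to Example 4.1. □

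Finally, Theorem 3.1 extends the description of limit values in [5, 6] from one rational function to any number of them.

**Corollary 4.4** (Limit Values). *Let $n\ge1$. A nonempty set $S\subseteq\mathbb{RP}^{p-1}$ is the set of limit values at $0$ of a real rational map $\mathbb R^n\dashrightarrow\mathbb{RP}^{p-1}$ if and only if $S$ is closed, semialgebraic and URCC, and $\dim S\le n-1$.*

**Proof.** Such a map has the form $[f]$ for a nonzero polynomial mapping $f$. After multiplying by $|x|^2$, we may assume $f(0)=0$. Its limit values then form $\mathbb PV^1(f)$. Theorem 3.1 gives necessity and, applied to the cone over $S$, sufficiency. □
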